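\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{A Short Proof of the Regret Bound for the\\ Extended Huber Loss Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng, Wu, Zhou and Liu showed that their one-pass algorithm GLB-EHM has regret
$\Ot(T^{1/(1+\epsilon)})$ in generalized linear bandits whose noise has a finite
$(1+\epsilon)$-th moment, with a leading coefficient that does not involve the
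minimal slope of the link. We give a short, self-contained proof of this theorem
in its moment-adaptive form, for the same algorithm and the same confidence
radius. Without noise, an update does not increase the estimation error, and the
noise moves the update by a clipped scalar times a predictable vector. One
exponential moment therefore controls the error. This replaces the denoised loss,
the term-by-term error decomposition and the three imported concentration bounds
of the original proof. We then apply the argument to the piecewise model, where
the gap assumption turns out to be unnecessary, and to the nonlinear model, where
it gives a smaller regret exponent for every $\epsilon\in(0,1]$.
\end{abstract}

\section{Introduction}
In a generalized linear bandit (GLB), the mean reward of an arm $x$ is
$\mu(\langle x,\theta_*\rangle)$, where the link $\mu$ is known and $\theta_*$ is
not \cite{filippi}. One would like an algorithm that tolerates heavy tails, uses
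each observation once, and does not pay for the minimal slope $\kappa$ of $\mu$ in
the leading term of its regret. The algorithm GLB-EHM of Zheng, Wu, Zhou and Liu
\cite{nb} has all three properties. It runs online mirror descent (OMD) on a
Huber-type loss and chooses arms optimistically.

The difficult part of its analysis is the confidence bound for the OMD iterate.
The proof in \cite{nb} introduces a denoised loss, expands it to second order,
splits the result into three terms, and splits two of these again. The random
parts are bounded by three concentration results taken from \cite{huang,wang}, and
an induction assembles the estimates. We show that a direct look at one update
makes these steps unnecessary.

\subsection{Main Contributions}
We reprove the main result of \cite{nb}, the regret bound for GLB-EHM, together
with the confidence bound behind it. These are Theorems~\ref{thm:regret}
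and~\ref{thm:conf}, numbered as in \cite{nb}. Let $D_t$ be the estimation error in
the norm maintained by the algorithm. Lemma~\ref{lem:step} shows that, as long as
the confidence bound holds,
\[
D_{t+1}\le\|\bar\Delta_t-n_tv_t\|,\qquad \|\bar\Delta_t\|\le D_t .
\]
Here $\bar\Delta_t$ and $v_t$ are known before the noise is drawn, $v_t$ has
deterministic length, and $n_t$ is the rescaled noise clipped to an interval
around zero. Squaring and exponentiating gives a supermartingale, and Markov's
inequality finishes the argument. The whole proof is in
Appendices~\ref{app:prop}--\ref{app:regret}. It uses no lemma of \cite{nb} and no
other concentration inequality.

Sections~\ref{sec:pglb} and~\ref{sec:nb} treat the two extensions in \cite{nb}.
They are not needed for the main result. Each of the two algorithms there has an
ambiguity in its specification, and we say how we resolve it.

\subsection{Related Work}
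Adaptive Huber regression was developed for linear bandits by Li and Sun
\cite{lisun} and Huang et al.\ \cite{huang}. Wang et al.\ \cite{wang} made it
one-pass. Their normalization, which keeps the noiseless residual below half of
the clipping threshold, is inherited by GLB-EHM and is essential for us too. Their
error decomposition underlies the analyses in \cite{nb}, in the corruption-robust
method of Tani and Futami \cite{tani}, and in the recent derivative-free variant
\cite{dr}. These are the closest earlier proofs that we know. The exponent
$1/(1+\epsilon)$ is optimal \cite{shao}.

Our individual tools are familiar. That a short gradient step does not increase
the distance to a minimizer is classical. Bias and variance estimates for a signal
below half of the threshold are standard for clipped stochastic gradient descent
\cite{gorbunov,nguyen}. Exponential moments of truncated observations are central
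in Catoni's work \cite{catoni}, and moment generating functions were used for
stochastic mirror descent in \cite{ene,liu}. Lemma~\ref{lem:secant} is a standard
self-concordance estimate \cite{faury}. Lemma~\ref{lem:sum} is the elliptical
potential argument \cite{abbasi} applied to the thresholds of \cite{huang}. Our
contribution is to combine these through Lemma~\ref{lem:step}.

The counting of regions in Appendix~\ref{app:nb} follows the zooming analyses of
\cite{kleinberg,bubeck}. For Lipschitz rewards with heavy tails, the algorithms of
Lu et al.\ \cite{lu} already have an exponent at least as good as that of
Theorem~\ref{thm:nb}. That theorem improves only the analysis of NB-EHM.

\section{Preliminaries}
We write $\|x\|_M=\sqrt{x^\top Mx}$, and $B_d$ for the closed Euclidean unit ball.
The symbol $\Ot$ hides powers of $\log T$ and factors depending on the constants
$K,L,S,\kappa$ below. The letter $C$ denotes an absolute constant.

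\subsection{Generalized Linear Bandit with Heavy-tailed Noise}
In round $t\le T$ the learner picks $X_t\in\mathcal X_t$ and observes
$r_t=\mu(\langle X_t,\theta_*\rangle)+\varepsilon_t$. Let $\F_{t-1}$ be generated
by the history up to and including $X_t$. We call a quantity of round $t$
\emph{predictable} if it is $\F_{t-1}$-measurable, and write
$\E_t=\E[\,\cdot\mid\F_{t-1}]$. For some $\epsilon\in(0,1]$,
\[
\E_t\varepsilon_t=0,\qquad \E_t|\varepsilon_t|^{1+\epsilon}\le\nu_t^{1+\epsilon},
\]
where $\nu_t$ is predictable and is revealed to the learner. With $X_t^*$ a best
arm of $\mathcal X_t$, the regret is
\[
\Reg(T)=\sum_{t=1}^T\bigl[\mu(\langle X_t^*,\theta_*\rangle)-\mu(\langle X_t,\theta_*\rangle)\bigr].
\]

\begin{assumption}\label{as:bd}
$\mathcal X_t\subset B_d$ for all $t$, and
$\theta_*\in\Theta=\{\theta:\|\theta\|_2\le S\}$.
\end{assumption}

\begin{assumption}\label{as:link}
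On $[-S,S]$ the link is twice differentiable, $0<\kappa\le\mu'\le L$ and
$|\mu''|\le K\mu'$.
\end{assumption}

The last condition is the self-concordance condition that \cite{nb} adopts from
\cite{sawarni}. It is printed in \cite{nb} without the absolute value, but Lemma~1
there uses both sides. Appendix~\ref{app:sign} shows that Theorem~\ref{thm:conf}
is false under the one-sided condition.

\subsection{Huber Loss}
Let $\psi(x)=\max\{-1,\min\{x,1\}\}$. The extended Huber loss $\ell_t$ of
\cite{nb}, with scale $\sigma_t$ and threshold $\tau_t$, enters the algorithm only
through its gradient
\begin{equation}\label{eq:grad}
\nabla\ell_t(\theta)=-\tau_t\,
\psi\!\left(\frac{r_t-\mu(\langle X_t,\theta\rangle)}{\sigma_t\tau_t}\right)\frac{X_t}{\sigma_t}.
\end{equation}

\section{Extended Huber Loss Method in GLB Problem}
Fix $\delta\in(0,1)$ and $\lambda,\sigma_{\min}>0$, and abbreviate
\[
p=1+\epsilon,\qquad a=\frac{1-\epsilon}{2(1+\epsilon)}=\frac1p-\frac12,\qquad
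c=2(1+KS),\qquad \Lambda=\log\frac{2T^2}{\delta}\ge\log2 .
\]
The parameters of \cite{nb}, with $\tau_0$ as chosen in its Appendix~D, are
\begin{gather}
k=d\log\Bigl(1+\frac{L^2T}{\sigma_{\min}^2\lambda d}\Bigr),\qquad
\tau_0=\frac{\sqrt{2k}\,(\log 3T)^a}{\Lambda^{1/p}},\qquad b_t=\tau_0t^a,\label{eq:par}\\
\beta_1=\sqrt\lambda S,\qquad
\beta_{t+1}=54(1+KS)\,b_t\Bigl(\sqrt\Lambda+\frac1{15}\Bigr)^2+\sqrt\lambda S.\label{eq:beta}
\end{gather}

\begin{algorithm}[ht]
\caption{GLB-EHM \cite{nb}}\label{alg}
\begin{algorithmic}[1]
\State $V_1=\lambda I_d$, $\theta_1=0$
\For{$t=1,\dots,T$}
\State play $X_t\in\arg\max_{x\in\mathcal X_t}\{\langle x,\theta_t\rangle+\beta_t\|x\|_{V_t^{-1}}\}$ and observe $r_t,\nu_t$
\State $g_t=\mu'(\langle X_t,\theta_t\rangle)$,\quad
$\sigma_t=\max\bigl\{\nu_t,\ \sigma_{\min},\ \sqrt{2g_tL\beta_t/b_t}\,\|X_t\|_{V_t^{-1}}\bigr\}$
\State $u_t=g_tX_t/\sigma_t$,\quad $V_{t+1}=V_t+u_tu_t^\top$
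\State $w_t=\|u_t\|_{V_t^{-1}}$,\quad $h_t=w_t/\sqrt{1+w_t^2}$,\quad $\tau_t=b_t/h_t$
\State $\theta_{t+1}=\arg\min_{\theta\in\Theta}\bigl\{\langle\theta,\nabla\ell_t(\theta_t)\rangle+\frac1{2cg_t}\|\theta-\theta_t\|_{V_{t+1}}^2\bigr\}$
\EndFor
\end{algorithmic}
\end{algorithm}

In the notation of \cite{nb}, $\alpha_t=g_t^{-2}$ and $\eta_t=cg_t$. A round with
$X_t=0$ changes neither $\theta_t$ nor $V_t$, and we set $1/\tau_t=0$ for it.

\begin{theorem}\label{thm:conf}
With probability at least $1-\delta/T$, and hence at least $1-3\delta$,
\[
\|\theta_t-\theta_*\|_{V_t}\le\beta_t\qquad\text{for all }1\le t\le T+1 .
\]
\end{theorem}

The proof works for any predictable arms in $B_d$, any larger $\tau_0$, and any
deterministic nondecreasing radii with
\begin{equation}\label{eq:radii}
\beta_1\ge\sqrt\lambda S,\qquad \beta_{t+1}\ge\sqrt\lambda S+27c\Lambda b_t .
\end{equation}
To state the regret bound explicitly, put
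\[
G=\frac{2L\beta_2}{\tau_0\sqrt\lambda},\qquad
Q=1+\sum_{t=1}^T\nu_t^2,\qquad
W=\sqrt{2kQ}+2kG,\qquad
\bar\nu=\max\{\sigma_{\min},\nu_1,\dots,\nu_T\}.
\]

\begin{theorem}\label{thm:regret}
Let $\lambda=d$, $\sigma_{\min}=1/\sqrt T$ and $\delta=1/(3T)$. With probability
at least $1-1/T$,
\begin{equation}\label{eq:main}
\Reg(T)\le 2LS+\min\Bigl\{\frac{2L}{\kappa}\beta_TW,\ \
2\beta_TW+\frac{2KLk}{\kappa^2}\beta_T^2(\bar\nu+G)^2\Bigr\}.
\end{equation}
In particular, for every sequence $(\nu_t)$,
\begin{equation}\label{eq:order}
\Reg(T)\le\Ot\Biggl(d(1+KS)\,T^{\frac{1-\epsilon}{2(1+\epsilon)}}\sqrt{1+\sum_{t=1}^T\nu_t^2}\Biggr),
\end{equation}
and for large $T$,
\begin{equation}\label{eq:lead}
\Reg(T)\le C\,d(1+KS)\,T^a\sqrt Q\,\log^{3/2}T+\Ot\bigl(d^2(1+\bar\nu^2)T^{2a}\bigr).
\end{equation}
The expected regret exceeds the expectation of each bound by at most $2LS$.
\end{theorem}

Bound \eqref{eq:order} is the statement of \cite[Theorem~2]{nb}. Bound
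\eqref{eq:lead} is what the proof there arrives at, and it is the sense in which
$\kappa$ and $L$ are absent from the leading coefficient. That proof then drops
the term of order $T^{2a}$, which need not be of lower order when $Q$ is small.
The first entry of the minimum in \eqref{eq:main} covers this case as well.

\begin{corollary}\label{cor}
If $\nu_t\le\nu$ for a constant $\nu>0$, then for large $T$, with probability at
least $1-1/T$,
\[
\Reg(T)\le C\,d(1+KS)\,\nu\,T^{\frac1{1+\epsilon}}\log^{3/2}T .
\]
\end{corollary}

\section{Piecewise GLB}\label{sec:pglb}
Suppose that the arms are divided into $m$ known pieces. Piece $i$ has its own
parameter $\theta_i^*$ and link $\mu_i$, which satisfy Assumptions~\ref{as:bd}
and~\ref{as:link}. The algorithm PGLB-EHM of \cite{nb} keeps one copy of
Algorithm~\ref{alg} per piece, each with its own round counter. Every copy with an
available arm proposes the arm of largest index $U^i$, as in line~3. The proposal
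with the largest $\mu_i(U^i)$ is played, and only that copy is updated. Nothing is
assumed about $\mu_i$ beyond $S$, so we read $\mu_i(U^i)$ as
$\mu_i(\min\{U^i,S\})$.

\begin{theorem}\label{thm:pglb}
Let $\lambda=d$, $\sigma_{\min}=1/\sqrt T$, $\delta=1/(3mT)$, and $\nu_t\le\nu$
with $\nu>0$. For large $T$, with probability at least $1-1/T$,
\[
\Reg(T)\le C\sqrt m\,d(1+KS)\,\nu\,T^{\frac1{1+\epsilon}}\log^{3/2}T .
\]
\end{theorem}

Theorem~3 of \cite{nb} assumes a gap $\Gamma>0$ between optimal and suboptimal
pieces, and has the factor $m(1+2L^2S/(\Gamma\kappa))$ in place of $\sqrt m$.

\section{Nonlinear Bandit}\label{sec:nb}
Now the arm set is $B_d$ and the mean reward is
$f(x)=\mu(\langle x,\theta_*(x)\rangle)$, with maximizer $X^*$.

\begin{assumption}\label{as:nb}
The map $\theta_*:B_d\to\Theta$ is $L'$-Lipschitz, and
$f(X^*)-f(x)\ge C_1\|X^*-x\|_\infty^{C_2}$ on $B_d$ for some $C_1,C_2>0$.
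\end{assumption}

The function $f$ is $L(S+L')$-Lipschitz, which forces $C_2\ge1$.

A \emph{region} is a closed dyadic cube that meets $B_d$. The algorithm NB-EHM of
\cite{nb} starts with the $2^d$ regions of width $1$ in $[-1,1]^d$. Each active
region $A$ runs a fresh copy of Algorithm~\ref{alg} on $A\cap B_d$, and the arm of
largest index over all copies is played. A region of width $\omega$ is replaced by
its bisection after $\omega^{-2}$ plays. (Any integer between $\omega^{-2}/2$ and
$\omega^{-2}$ will do.)

Fix $\lambda>0$, $\sigma_{\min}=1$ and $\delta=1/(6T)$, and define $k,\tau_0$ by
\eqref{eq:par}. The copy on $A$ uses the moment bound $2\nu_t$, the regularizer
$c^2\lambda$, the value $\tau_0(A)=\max\{\tau_0,2\sqrt{2d}L'\omega\}$, and the radii
\[
\beta^A_{t+1}=c\Bigl[27\tau_0(A)t^a\bigl(\sqrt\Lambda+\tfrac1{12}\bigr)^2
+\sqrt\lambda S+4LS\sqrt k+\sqrt dL'\Bigr],
\]
with the first summand omitted for $t=0$. The pseudocode of NB-EHM in \cite{nb}
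and its analysis there use different constants. Ours are those of the analysis
(Appendix~H there), with $V_t$ multiplied by $c^2$ and the radii by $c$. This
rescaling changes no action. As in the pseudocode, $\sigma_t$ is computed from the
current radius.

\begin{theorem}\label{thm:nb}
Let $\nu_t\le\nu$, and put $q=2\epsilon/(1+\epsilon)$ and $d_0=d(1-q/C_2)$. Under
Assumptions~\ref{as:link} and~\ref{as:nb}, for every $\epsilon\in(0,1]$,
\[
\E[\Reg(T)]\le\Ot\bigl(T^{1-q/(d_0+2)}\bigr),
\]
where the hidden constants may depend on everything except $T$. The exponent is
smaller than the exponent
\[
\alpha=\frac{\gamma+1}{\gamma+2}+\frac{(d+2)(1-\epsilon)}{2(\gamma+2)(1+\epsilon)},
\qquad \gamma=(d+2)(C_2-1)+1,
\]
of \cite[Theorem~4]{nb}, which is stated for $\epsilon>d/(d+4)$.
\end{theorem}

The proof applies equally to the lifted arms $(x,1)/\sqrt2\in B_{d+1}$. This gives
the affine lifting corollary of \cite{nb}, with $d+1$ in place of $d$.

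\section{Conclusion and Future Work}
The guarantees of the extended Huber loss method follow from a deterministic
inequality for one update and an exponential moment of a clipped scalar. The
confidence bound uses the link only through two bounds on its secant slopes. It
would be interesting to adapt the argument to the links with vanishing derivative
studied in \cite{dr}.

\begin{thebibliography}{99}\small
\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{bubeck} S.~Bubeck, R.~Munos, G.~Stoltz and C.~Szepesv\'ari. $\mathcal X$-armed bandits. \emph{JMLR}, 12, 2011.
\bibitem{catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann.\ Inst.\ H.~Poincar\'e Probab.\ Statist.}, 48, 2012.
\bibitem{ene} A.~Ene and H.~L.~Nguyen. High probability convergence for accelerated stochastic mirror descent. arXiv:2210.00679, 2022.
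\bibitem{faury} L.~Faury, M.~Abeille, C.~Calauz\`enes and O.~Fercoq. Improved optimistic algorithms for logistic bandits. \emph{ICML}, 2020.
\bibitem{filippi} S.~Filippi, O.~Capp\'e, A.~Garivier and C.~Szepesv\'ari. Parametric bandits: the generalized linear case. \emph{NeurIPS}, 2010.
\bibitem{gorbunov} E.~Gorbunov, M.~Danilova and A.~Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. \emph{NeurIPS}, 2020.
\bibitem{huang} J.~Huang, H.~Zhong, L.~Wang and L.~F.~Yang. Tackling heavy-tailed rewards in reinforcement learning with function approximation: minimax optimal and instance-dependent regret bounds. \emph{NeurIPS}, 2023.
\bibitem{kleinberg} R.~Kleinberg, A.~Slivkins and E.~Upfal. Multi-armed bandits in metric spaces. \emph{STOC}, 2008.
\bibitem{lisun} X.~Li and Q.~Sun. Variance-aware decision making with linear function approximation under heavy-tailed rewards. \emph{TMLR}, 2024.
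\bibitem{liu} Z.~Liu, T.~D.~Nguyen, T.~H.~Nguyen, A.~Ene and H.~L.~Nguyen. High probability convergence of stochastic gradient methods. arXiv:2302.14843, 2023.
\bibitem{lu} S.~Lu, G.~Wang, Y.~Hu and L.~Zhang. Optimal algorithms for Lipschitz bandits with heavy-tailed rewards. \emph{ICML}, 2019.
\bibitem{nguyen} T.~D.~Nguyen, T.~H.~Nguyen, A.~Ene and H.~L.~Nguyen. High probability convergence of clipped-SGD under heavy-tailed noise. arXiv:2302.05437, 2023.
\bibitem{sawarni} A.~Sawarni, N.~Das, S.~Barman and G.~Sinha. Generalized linear bandits with limited adaptivity. \emph{NeurIPS}, 2024.
\bibitem{shao} H.~Shao, X.~Yu, I.~King and M.~R.~Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. \emph{NeurIPS}, 2018.
\bibitem{tani} N.~Tani and F.~Futami. Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. arXiv:2603.15596, 2026.
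\bibitem{wang} J.~Wang, Y.-J.~Zhang, P.~Zhao and Z.-H.~Zhou. Heavy-tailed linear bandits: Huber regression with one-pass update. \emph{ICML}, 2025.
\bibitem{nb} T.~Zheng, T.~Wu, Z.-H.~Zhou and K.~Liu. Nonlinear bandit. arXiv:2607.07304, 2026.
\bibitem{dr} T.~Zheng, T.~Wu, Z.-H.~Zhou and K.~Liu. Derivative-relaxed generalized linear bandits. arXiv:2612.30368, 2026.
\end{thebibliography}

\appendix

\section{Useful Properties}\label{app:prop}
The Sherman--Morrison formula gives $h_t=\|u_t\|_{V_{t+1}^{-1}}$. The third entry
in the definition of $\sigma_t$ gives
\begin{equation}\label{eq:w}
\frac{L}{g_t}\,w_t^2\le\frac{b_t}{2\beta_t},
\end{equation}
with equality when that entry is the largest. For $t\ge2$ we have
$b_t\le\sqrt2\,b_{t-1}$, so \eqref{eq:radii} implies $\beta_t\ge cb_t$.

\begin{lemma}[secant slope]\label{lem:secant}
For $x,y\in[-S,S]$ we have $\mu(y)-\mu(x)=\rho\,\mu'(x)(y-x)$ with
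$1/c\le\rho\le L/\mu'(x)$.
\end{lemma}
\begin{proof}
Take $\rho=\int_0^1\mu'(x+s(y-x))\,ds/\mu'(x)$. The upper bound is clear. Since
$|(\log\mu')'|\le K$,
\[
\rho\ge\int_0^1e^{-2KSs}\,ds=\frac{1-e^{-2KS}}{2KS}\ge\frac1{1+2KS}\ge\frac1c.\qedhere
\]
\end{proof}

\begin{lemma}[potential]\label{lem:sum}
On every sample path, $\sum_{t\le T}h_t^2\le k$ and
$\sum_{t\le T}\tau_t^{-p}\le\Lambda$.
\end{lemma}
\begin{proof}
We have $h_t^2\le\log(1+w_t^2)=\log(\det V_{t+1}/\det V_t)$. The sum telescopes,
and
$\det V_{T+1}\le(\operatorname{tr}V_{T+1}/d)^d\le(\lambda+L^2T/(d\sigma_{\min}^2))^d$.
This proves the first claim. Since $ap=1-p/2$, H\"older's inequality gives
\[
\sum_{t\le T}\tau_t^{-p}=\tau_0^{-p}\sum_{t\le T}(h_t^2)^{p/2}(1/t)^{1-p/2}
\le\tau_0^{-p}k^{p/2}(\log3T)^{1-p/2}\le\Lambda.\qedhere
\]
\end{proof}

\section{Error Estimation Analysis}\label{app:step}
Put $\Delta_t=\theta_*-\theta_t$ and $D_t=\|\Delta_t\|_{V_t}$. For $X_t\ne0$,
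define the rescaled signal, the rescaled noise and the update direction by
\[
s_t=\frac{\mu(\langle X_t,\theta_*\rangle)-\mu(\langle X_t,\theta_t\rangle)}{\sigma_t\tau_t},
\qquad \xi_t=\frac{\varepsilon_t}{\sigma_t\tau_t},
\qquad v_t=c\tau_tV_{t+1}^{-1}u_t .
\]
By \eqref{eq:grad}, $\theta_{t+1}$ is the projection of
$\theta_t+\psi(s_t+\xi_t)v_t$ onto $\Theta$ in the norm of $V_{t+1}$. The
projection does not increase the distance to $\theta_*\in\Theta$. Hence
\begin{equation}\label{eq:proj}
D_{t+1}\le\|\Delta_t-\psi(s_t+\xi_t)v_t\|_{V_{t+1}},\qquad
\|v_t\|_{V_{t+1}}=c\tau_th_t=cb_t .
\end{equation}

\begin{lemma}[one step]\label{lem:step}
Let $t\ge2$. On the event $D_t\le\beta_t$,
\begin{equation}\label{eq:step}
D_{t+1}^2\le D_t^2+2cb_t\gamma_tn_t+c^2b_t^2n_t^2,
\end{equation}
where $\gamma_t$ is predictable, $|\gamma_t|\le\beta_t$, and
\[
|n_t|\le\tfrac32,\qquad |\E_tn_t|\le\tau_t^{-p},\qquad \E_tn_t^2\le\tfrac32\tau_t^{-p}.
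\]
\end{lemma}
\begin{proof}
If $X_t=0$, take $n_t=\gamma_t=0$. Otherwise let $y=\langle u_t,\Delta_t\rangle$,
so that $|y|\le w_t\beta_t$. Lemma~\ref{lem:secant} gives $s_t=\rho y/\tau_t$ with
$1/c\le\rho\le L/g_t$. From \eqref{eq:w} and $h_t\le w_t$ we get
\[
|s_t|\le\frac{\rho w_t^2\beta_t}{b_t}\le\frac12,\qquad
c\rho h_t^2\le\frac{cb_t}{2\beta_t}\le1 .
\]

\emph{The noiseless step does not increase the error.} The predictable vector
$\bar\Delta_t=\Delta_t-s_tv_t=\Delta_t-c\rho yV_{t+1}^{-1}u_t$ satisfies
\[
\|\bar\Delta_t\|_{V_{t+1}}^2=D_t^2+y^2\bigl(1-2c\rho+c^2\rho^2h_t^2\bigr)
\le D_t^2+y^2(1-c\rho)\le D_t^2 .
\]
Put $n_t=\psi(s_t+\xi_t)-s_t$. Then \eqref{eq:proj} reads
$D_{t+1}\le\|\bar\Delta_t-n_tv_t\|_{V_{t+1}}$. Squaring gives \eqref{eq:step} with
$\gamma_t=-\bar\Delta_t^\top V_{t+1}v_t/(cb_t)$, and $|\gamma_t|\le D_t$ by
Cauchy--Schwarz.

\emph{What remains is clipped noise.} The number $n_t$ is $\xi_t$ clipped to
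$[-1-s_t,1-s_t]$. This interval contains $[-\frac12,\frac12]$ and lies in
$[-\frac32,\frac32]$. So $|n_t|\le\min\{|\xi_t|,\frac32\}$, and since $1<p\le2$,
\[
n_t^2\le\tfrac32|\xi_t|^p,\qquad
|n_t-\xi_t|\le\bigl(|\xi_t|-\tfrac12\bigr)_+\le\min\{|\xi_t|,\xi_t^2\}\le|\xi_t|^p .
\]
Finally $\E_t\xi_t=0$, and $\E_t|\xi_t|^p\le\tau_t^{-p}$ because $\sigma_t\ge\nu_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conf}}\label{app:conf}
\begin{proof}
We have $D_1\le\sqrt\lambda S\le\beta_1$, and \eqref{eq:w} gives
$D_1w_1^2\le b_1/2$. So \eqref{eq:proj} shows, whatever the first reward is, that
\[
D_2\le D_1\sqrt{1+w_1^2}+cb_1\le\sqrt\lambda S+2cb_1\le\beta_2 .
\]
Let $A_t$ be the event that $D_j\le\beta_j$ for all $j\le t$. Fix $2\le N\le T$.
We bound the probability that the first violation occurs at time $N+1$. Write
$\beta=\beta_{N+1}$ and $H=cb_N$, so that $H/\beta\le1/(27\Lambda)\le1/18$.

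Let $2\le t\le N$. On $A_t$, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:Y}
\frac{D_{t+1}^2-D_t^2}{4H\beta}\le Y_t:=\frac{\gamma_t'n_t}{2}+\frac{n_t^2}{72},
\end{equation}
where $\gamma_t'=cb_t\gamma_t/(H\beta)\in[-1,1]$ is predictable. Since
$|Y_t|\le\frac23|n_t|\le1$,
\[
\E_te^{Y_t}\le1+\E_tY_t+\E_tY_t^2\le1+\tfrac12|\E_tn_t|+\tfrac12\E_tn_t^2\le\exp(2\tau_t^{-p}).
\]
As $A_t\in\F_{t-1}$ and $A_t\subset A_{t-1}$, the variables
\[
M_t=\mathbf 1_{A_{t-1}}\exp\Bigl(\frac{D_t^2}{4H\beta}-2\sum_{j=2}^{t-1}\tau_j^{-p}\Bigr),
\qquad 2\le t\le N+1,
\]
satisfy $\E_tM_{t+1}\le M_t$.

Put $R=\sqrt\lambda S+2H$. Then $D_2\le R$, so $\E M_{N+1}\le\exp(R^2/(4H\beta))$.
On $A_N\setminus A_{N+1}$, Lemma~\ref{lem:sum} gives
$M_{N+1}\ge\exp(\beta^2/(4H\beta)-2\Lambda)$. By \eqref{eq:radii},
$\beta-R\ge(27\Lambda-2)H>0$. Markov's inequality now yields
\begin{equation}\label{eq:markov}
\mathbb P(A_N\setminus A_{N+1})\le\exp\Bigl(2\Lambda-\frac{\beta^2-R^2}{4H\beta}\Bigr)
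\le\exp\Bigl(2\Lambda-\frac{27\Lambda-2}{4}\Bigr)\le e^{-4\Lambda}.
\end{equation}
Summing over $N$ bounds the failure probability by $Te^{-4\Lambda}\le\delta/T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret} and Corollary~\ref{cor}}\label{app:regret}
\begin{proof}
Work on the event of Theorem~\ref{thm:conf}, and let $e_t=\beta_t\|X_t\|_{V_t^{-1}}$.

\emph{One round.} By Cauchy--Schwarz and the choice of $X_t$,
\[
\langle X_t,\theta_t\rangle-e_t\le\langle X_t,\theta_*\rangle
\le\langle X_t^*,\theta_*\rangle\le\langle X_t,\theta_t\rangle+e_t .
\]
So the regret of round $t$ is at most the integral of $\mu'$ over the points of
$[-S,S]$ within distance $e_t$ of $\langle X_t,\theta_t\rangle$. Since $\mu'$ is
bounded by $L$ and is $KL$-Lipschitz, this integral is at most
\begin{equation}\label{eq:round}
\min\{2LS,\ 2Le_t,\ 2g_te_t+KLe_t^2\}.
\end{equation}

\emph{Summation.} We use the bound $2LS$ for $t=1$. For $t\ge2$, \eqref{eq:w}
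gives $w_t\le1$, so $\sum_{t\ge2}w_t^2\le2\sum_th_t^2\le2k$. We claim that
\begin{equation}\label{eq:width}
g_t\|X_t\|_{V_t^{-1}}\le\max\{\nu_t,\sigma_{\min}\}\,w_t+Gw_t^2 .
\end{equation}
The left side equals $\sigma_tw_t$, which settles the case
$\sigma_t=\max\{\nu_t,\sigma_{\min}\}$. Otherwise \eqref{eq:w} is an equality, so
$g_t=2L(\beta_t/b_t)w_t^2$. The claim then follows from
$\beta_t/b_t\le\beta_2/\tau_0$ and $\|X_t\|_{V_t^{-1}}\le1/\sqrt\lambda$.

By \eqref{eq:width}, Cauchy--Schwarz and $T\sigma_{\min}^2=1$,
\[
\sum_{t=2}^Tg_te_t\le\beta_TW,\qquad \sum_{t=2}^Tg_t^2e_t^2\le2k\beta_T^2(\bar\nu+G)^2 .
\]
Together with $g_t\ge\kappa$ and \eqref{eq:round}, these give \eqref{eq:main}.

\emph{Orders of magnitude.} Here $\Lambda=\log(6T^3)$, $k\le d\log(1+L^2T^2)$ and
$\sqrt k/\Lambda\le\tau_0\le\sqrt{2k/\Lambda}$. Hence
$\beta_T=\Ot(\sqrt d\,T^a)$ and $\sqrt k\,G=\Ot(1)$, and for large $T$ we have
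$\beta_T\sqrt k\le Cd(1+KS)T^a\log^{3/2}T$. The two entries of the minimum in
\eqref{eq:main} now give \eqref{eq:order} and \eqref{eq:lead}. The claim about
expectations holds because $\Reg(T)\le2LST$ always. Corollary~\ref{cor} follows
from \eqref{eq:lead}, since $Q\le1+\nu^2T$ and $2a<a+\frac12=\frac1p$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pglb}}\label{app:pglb}
\begin{proof}
The copy used in a round is selected before the noise is drawn. So the noise seen
by each copy satisfies the moment conditions in that copy's own clock. After
padding its run to length $T$ with zero arms, Theorem~\ref{thm:conf} applies. All
$m$ confidence bounds therefore hold with probability at least $1-m\delta/T$.

On this event, suppose that piece $j$ is played. The best available mean reward is
at most $\max_i\mu_i(\min\{U^i,S\})=\mu_j(\min\{U^j,S\})$. Both $\min\{U^j,S\}$
and $\langle X_t,\theta_j^*\rangle$ lie in the interval used for \eqref{eq:round}.
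Thus \eqref{eq:round} holds with the quantities of copy $j$. If this copy is
played $T_j$ times, its rounds contribute at most \eqref{eq:lead} with
$Q=1+\nu^2T_j$. It remains to use
$\sum_j\sqrt{1+\nu^2T_j}\le\sqrt{m(m+\nu^2T)}$ and $2a<1/p$.
\end{proof}

\section{Proof of Theorem~\ref{thm:nb}}\label{app:nb}
\begin{proof}
We may assume that $T$ is large.

\emph{Confidence.} For each region $A$ fix a point $x_A\in A\cap B_d$, taking
$x_A=X^*$ if $X^*\in A$, and put $\theta_A=\theta_*(x_A)$. If $A$ has width
$\omega$, its copy sees rewards
$\mu(\langle X_t,\theta_A\rangle)+\varepsilon_t+\zeta_t$ with
$|\zeta_t|\le LL'\sqrt d\,\omega$. It is played at most $\omega^{-2}$ times, and
$\sigma_t\ge1$. Cauchy--Schwarz and Lemma~\ref{lem:sum} give
\[
\sum_t\frac{|\zeta_t|}{\sigma_t\tau_t}\le LL'\sqrt d\,\frac{\sqrt k}{\tau_0}
\le LL'\sqrt d\,\Lambda^{1/p}\le\Lambda .
\]
Inequality \eqref{eq:step} holds pathwise for any value of the noise. Adding
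$\zeta_t$ to the noise changes $n_t$, and hence $Y_t$ in \eqref{eq:Y}, by at most
$|\zeta_t|/(\sigma_t\tau_t)$. We subtract these terms too in the exponent of
$M_t$, which costs a factor $e^\Lambda$ in \eqref{eq:markov}. So the confidence
bound for $\theta_A$ fails with probability at most $Te^{-3\Lambda}\le\delta/T$,
conditionally on the history at the first play of $A$. At most $T$ regions are
played, and the bound is trivial for the others. Hence all bounds hold with
probability at least $1-\delta$. The complement contributes at most $2LST\delta$
to the expected regret.

\emph{One region.} An active region containing $X^*$ has index at least
$\langle X^*,\theta_*(X^*)\rangle$. So a play in a region of width $\omega$ has
regret at most $L(2e_t+L'\sqrt d\,\omega)$. Suppose that the region receives
$n\le\omega^{-2}$ plays. Bound the first by $2LS$ and sum the others using
\eqref{eq:width}, $g_t\ge\kappa$, $\beta_n^A=\Ot(n^a)$ and $n\omega\le\sqrt n$.
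Their total regret is at most $Jn^{1/p}=Jn^{1-q/2}$, where $J=\Ot(1)$ does not
depend on the region.

\emph{Counting regions.} If a region of width $\omega$ is bisected, then
$n\ge\omega^{-2}/2$, so one of its plays has regret at most $2J\omega^q$. As $f$
is Lipschitz and $q\le1$, every arm in it has regret $\Ot(\omega^q)$. By
Assumption~\ref{as:nb}, it meets a cube of side $\Ot(\omega^{q/C_2})$ around
$X^*$. There are $\Ot(\omega^{-d_0})$ such regions. Consequently
$\Ot(\omega^{-d_0})$ regions of width $\omega$ are ever active, and each costs at
most $J\omega^{q-2}$.

Choose a dyadic $\omega_0\le1$ within a factor $2$ of $T^{-1/(d_0+2)}$. A play in
a region narrower than $\omega_0$ lies in a bisected region of width at most
$\omega_0$. Therefore
\[
\Reg(T)\le\sum_{\text{dyadic }\omega\in[\omega_0,1]}\Ot(\omega^{q-2-d_0})+\Ot(T\omega_0^q)
=\Ot\bigl(T^{1-q/(d_0+2)}\bigr).
\]

\emph{Comparison of exponents.} Let $P=\gamma+2\ge3$. Since $q=1-2a$, we have
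$1-\alpha=(q-ad)/P$ and $d_0+2\le d(C_2-q)+2<P+2ad$. Moreover,
$(q-ad)(P+2ad)=qP-ad(P+2ad-2q)\le qP$. Hence
$q/(d_0+2)>q/(P+2ad)\ge1-\alpha$.
\end{proof}

\section{The Absolute Value in Assumption~\ref{as:link}}\label{app:sign}
Take $d=\lambda=L=\epsilon=1$, $S=\theta_*=10$, $K=1/10$, $\mathcal X_t=\{1\}$,
$\nu_t=0$, $\sigma_{\min}=1/\sqrt T$ and $\delta=1/(3T)$, with $T$ large. Let
$\mu$ be smooth and concave with $\mu'>0$, such that $\mu(x)=x$ for $x\le1$ and
$\mu(10)=1+2^{-T}$. Then $\mu''\le K\mu'$.

Here $c=4$ and $1\le\tau_0\le\sqrt2$, so \eqref{eq:w} gives $ch_t^2\le\frac12$.
While $\theta_t\le1$, the update adds between $0$ and $ch_t^2(\mu(10)-\theta_t)$
to $\theta_t$. Thus $\mu(10)-\theta_t$ at most halves in each round, and by
induction $\theta_{T+1}\le1$.

If $\sigma_t=\sigma_{\min}$ in some round, then $V_{T+1}\ge T$. Otherwise
\eqref{eq:w} is always an equality, and
$V_{T+1}=\prod_t(1+\tau_0/(2\beta_t))\ge T$ because $\beta_t=\mathcal O(\log T)$.
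In both cases $D_{T+1}\ge9\sqrt T>\beta_{T+1}$. So under the one-sided condition
the confidence bound can fail with probability one.

\end{document}
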